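# An all-or-nothing threshold and minimax rates at every sample size for sparse additive regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider estimating a sum of $s$ unknown univariate functions, attached to unknown coordinates among $p$, from $n$ noisy observations with a random design. The known minimax bounds consist of a subset selection term, which ignores the univariate class, and an estimation term, which ignores $p$. We ask whether the full problem can need more observations than both of these parts, and show that it can, by an unbounded factor. For every bounded, convex, symmetric univariate class with finite metric entropy $H(\delta)$, the normalized minimax risk falls from $1$ to $0$ at
$$n^*=s\,\inf_{\sigma/\sqrt s\le\delta<1}\frac{\log(ep/s)+H(\delta)}{\log(1/\delta)},$$
as $p/s$ and $s/\sigma^2$ diverge with the noise level $\sigma$ bounded away from zero. For fixed $\sigma$ and $s$ a power of $p$, this threshold has order $s$ for linear components, $s\sqrt{\log p}$ for analytic components, and $s\log p/\log\log p$ for Sobolev components. Under the Yang–Barron richness condition, we also determine the minimax risk up to constants for all $(n,p,s)$. Just above the threshold, the costs of selection and estimation can multiply.

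## 1 Introduction

Regression on more covariates than observations is possible only under structural assumptions. The sparse additive model [11] keeps the sparsity that makes linear regression tractable in high dimensions, but lets each relevant covariate act nonlinearly:
$$f^*(x_1,\dots,x_p)=\sum_{j\in S}h_j^*(x_j),\qquad |S|\le s. \tag{1}$$
The set $S$ is unknown, and each $h_j^*$ lies in the unit ball of a univariate class $\mathcal H$.

Raskutti, Wainwright and Yu [9] gave a minimax lower bound for this model of order
$$\max\Big\{\frac{\sigma^2s\log(p/s)}{n},\ s\epsilon_n^2\Big\}, \tag{2}$$
where $\epsilon_n^2$ is the univariate rate. Each term comes from a subproblem. In the first, all components equal one *known shape* up to sign, and $S$ must be found. In the second, there is a *known support*, and the shapes must be learned. A substantial literature gives upper bounds of the same two-term form, for kernel classes [6, 10, 18] and under entropy conditions [3, 14]. This suggests that the full problem is only as hard as the harder subproblem, and that the price of selection does not depend on $\mathcal H$.

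These results do not settle how many observations are needed before any fixed fraction of the variance of $f^*$ can be explained. We answer this question, with the exact constant, for every bounded, convex, symmetric class of finite entropy (Theorem 1). Below a threshold $n^*$, no estimator improves asymptotically on the zero function. Above it, the unexplained fraction tends to zero.

The threshold is not determined by the two subproblems. Take a Sobolev class of smoothness $m$, fixed $\sigma$, and $s$ a power of $p$. Each subproblem can be solved with vanishing relative error as soon as $n/s\to\infty$. Yet the full problem has
$$n^*\sim\frac{s\log(p/s)}{m\log\log(p/s)}.$$
Our second result (Theorem 2) gives the minimax risk up to constants for all $(n,p,s)$, under the entropy condition of [9].

The mechanism is that the unresolved part of the components acts as noise. Describing $f^*$ to accuracy $\delta$ per component takes about $s\{\log(ep/s)+H(\delta)\}$ nats, and one observation supplies about $\log(1/\delta)$ nats towards such a description. The threshold is the smallest ratio of the two. The usual Kullback–Leibler bounds are too crude to show this. We use instead an energy argument modelled on Kaufman's proof of Marstrand's projection theorem [5].

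Section 2 sets out the model. Section 3 states the results and compares them with earlier work. Section 4 contains the proofs, and Section 5 lists open questions.

## 2 Background and problem formulation

We observe $n\ge1$ independent pairs $(X^{(i)},y^{(i)})$ with
$$y^{(i)}=f^*(X^{(i)})+w^{(i)}.$$
The $p$ coordinates of $X^{(i)}$ are i.i.d. from an arbitrary known distribution $\mathbb P$. The noise $w^{(i)}\sim N(0,\sigma^2)$ is independent of them. We assume $\sigma\ge\sigma_0$ for a fixed $\sigma_0\in(0,1]$, and write $\|\cdot\|$ for the $L^2(\mathbb P)$ norm.

### 2.1 Function classes

Let $\mathbb B$ denote the unit ball of $\mathcal H$. The following assumption is in force throughout.

**Assumption 1.** The set $\mathbb B$ is convex, symmetric and totally bounded in $L^2(\mathbb P)$. Its members satisfy $\int h\,d\mathbb P=0$ and $|h|\le1$, and $\rho:=\sup_{h\in\mathbb B}\|h\|$ is positive.

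For $1\le s\le p$, let $\mathcal F_0(s)$ consist of the functions (1) with components in $\mathbb B$. Components on distinct coordinates are orthogonal. The minimax risk is
$$\mathfrak M_n:=\inf_{\widehat f}\sup_{f^*\in\mathcal F_0(s)}\mathbb E\|\widehat f-f^*\|^2 ,$$
and the zero estimator shows that $\mathfrak M_n\le s\rho^2$. We abbreviate
$$L:=\log(ep/s),\qquad k:=n/s,\qquad u:=\sigma/\sqrt s .$$
The constants $c,C$, and those implicit in $\asymp$, depend only on $(\mathbb B,\mathbb P,\sigma_0)$ unless stated otherwise.

### 2.2 Metric entropy

Let $H(\delta)$ be the logarithm of the least number of closed $\delta$-balls, centered in $\mathbb B$, that cover $\mathbb B$. Call a set *$\delta$-separated* if its mutual distances exceed $\delta$. A maximal $\delta$-separated subset of $\mathbb B$ has at least $e^{H(\delta)}$ points. Since $\mathbb B$ contains the segments $[-h,h]$, we have $H(\delta)\ge\log(\rho/\delta)$. Define
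$$\epsilon_n:=\inf\{\delta>0:H(\delta)\le n\delta^2/\sigma^2\},\qquad \delta_k:=\inf\{\delta>0:H(\delta)\le k\}.$$
Both lie in $(0,\rho]$. The first is the classical univariate rate. The second is the accuracy available from $k=n/s$ nats per component.

For Theorem 2 only, we use the richness condition of [17, 9].

**Assumption 2.** For some $\alpha\in(0,1)$, $\liminf_{\delta\to0}H(\alpha\delta)/H(\delta)>1$.

Iterating gives $\beta_0,\delta'\in(0,1)$ such that $H(\beta_0\delta)\ge3H(\delta)\ge3$ for $\delta\le\delta'$. With $\beta=\beta_0\delta'$, it follows that
$$1+H(\beta\delta)\ge2\{1+H(\delta)\}\qquad\text{for all }\delta\in(0,1]. \tag{3}$$

## 3 Main results and some consequences

Define
$$k^*:=\inf_{u\le\delta<1}\frac{L+H(\delta)}{\log(1/\delta)},\qquad n^*:=sk^*.$$

**Theorem 1.** *Suppose that $p/s\to\infty$ and $s/\sigma^2\to\infty$. Then $n^*=o(sL)$, and for each fixed $\eta\in(0,1)$,*
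$$\frac{\mathfrak M_n}{s\rho^2}\longrightarrow\begin{cases}1&\text{if }n\le(1-\eta)n^*,\\[2pt]0&\text{if }n\ge(1+\eta)n^*.\end{cases}$$

The threshold is explicit for the standard classes.

**Corollary 1.** *In the setting of Theorem 1, the following hold.*

*(a) If $H(\delta)\asymp\delta^{-1/m}$ as $\delta\to0$, then $n^*\sim sL/\min\{m\log L,\ \log(1/u)\}$.*

*(b) If $\mathbb B$ is the unit ball of a reproducing kernel Hilbert space with eigenvalues $\mu_1\ge\mu_2\ge\cdots\ge0$, then $n^*\sim s\kappa$, where $\kappa$ solves*
$$\int_0^\kappa\log\frac1{\max\{\mu_{\lceil x\rceil},\,\sigma^2/s\}}\,dx=2L .$$

Apart from rounding and the floor $\sigma^2/s$, the equation in (b) reads $\mu_1\mu_2\cdots\mu_\kappa=(s/ep)^2$.

The next result is non-asymptotic and requires no relation between $n$, $p$ and $s$.

**Theorem 2.** *Under Assumption 2, for all $n\ge1$, $1\le s\le p$ and $\sigma\ge\sigma_0$,*
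$$\mathfrak M_n\asymp\min\Big\{s,\ \ s\epsilon_n^2+\big(\sigma^2+s\delta_{n/s}^2\big)\Big(\frac{ep}s\Big)^{2s/n}-\sigma^2\Big\}. \tag{4}$$

For polynomial entropy and fixed $\sigma$, we have $\epsilon_n\asymp n^{-m/(2m+1)}$ and $\delta_k\asymp\min\{1,k^{-m}\}$. Substitution gives the following.

**Corollary 2.** *If $H(\delta)\asymp\delta^{-1/m}$ as $\delta\to0$, then, with constants also depending on $\sigma$,*
$$\mathfrak M_n\asymp\min\Big\{s,\ \ s\,n^{-\frac{2m}{2m+1}}+\Big(1+s\Big(\frac sn\Big)^{2m}\Big)\Big(\frac{ep}s\Big)^{2s/n}-1\Big\}.$$

### 3.1 Some consequences

*Smoothness sets the price of selection:* Fix $\sigma$, and let $s=p^{\omega+o(1)}$ with $0<\omega<1$. Corollary 1 gives these thresholds.

| Univariate class | $n^*$, up to a factor $1+o(1)$ |
|---|---|
| Kernel of rank $d$ | $s\,\{d+2(1-\omega)/\omega\}$ |
| Gaussian decay, $\log(1/\mu_l)\sim\gamma l^2$ | $s\,(6L/\gamma)^{1/3}$ |
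| Analytic, $\log(1/\mu_l)\sim\gamma l$ | $2s\,(L/\gamma)^{1/2}$ |
| Sobolev or Hölder, smoothness $m$ | $sL/(m\log L)$ |

*The whole versus its parts:* In the same regime, the known-shape subproblem lies inside a class of rank one, so $O(s)$ observations give risk $o(s)$. The known-support subproblem has risk $o(s)$ whenever $n/s\to\infty$, by Lemma 2 below with $p=s$. In the last three rows of the table, there is thus a range $s\ll n\le(1-\eta)n^*$ in which both subproblems have vanishing relative error and the full problem has relative error tending to one. For Sobolev classes in this range, the bound (2) is $s^{1/(2m+1)+o(1)}$, while the risk is asymptotic to $s\rho^2$.

*When the costs add and when they multiply:* Let Assumption 2 hold. If $s\epsilon_n^2+\sigma^2sL/n=O(\sigma^2)$, then $L=O(k)$ and $H(2\epsilon_n)=O(k)$, so (3) gives $\delta_k=O(\epsilon_n)$. Hence (4) reduces to the two-term rate, capped at $s$.

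If instead $s\delta_k^2\ge\sigma^2$ and $k\ge1$, then $\epsilon_n\le2\delta_k$, and
$$\mathfrak M_n\asymp\min\{s,\ s\delta_k^2\,(p/s)^{2s/n}\}.$$
The case $p=s$ shows that $s\delta_k^2$ is the rate with known support. Not knowing the support multiplies it by $(p/s)^{2s/n}$.

*Comparison to existing results:* The upper bounds in [3, 6, 10, 14, 18] give vanishing relative error only when $n\gg\log p$, and have the two-term form. Theorem 1 shows that an $L^2(\mathbb P)$ bound of that form needs a restriction on $s$ relative to $n$. In particular, one must be added to Theorem 1 in the arXiv version of [10].

The closest threshold result is due to Reeves, Xu and Zadik [12]. For linear regression with Gaussian design, binary coefficients and $s\le p^{1/2-c}$, they prove an all-or-nothing transition at $2s\log(p/s)/\log(1+s/\sigma^2)$; see also [8]. Their value agrees to first order with ours on formally setting $H\equiv0$. For a general class, the infimum over resolutions is new to our knowledge.

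Jalali and Maleki [4] showed that a code of length $R$ and distortion $\delta$ permits recovery from about $R/\log(1/\delta)$ Gaussian measurements. Lemma 2 adapts their codebook search to our design. Their converse concerns the worst set of a given dimension, whereas ours holds for each class $\mathbb B$. Related dimension formulas for i.i.d. sources are in [16].

For sparse linear regression, Verzelen [15] found that the risk grows exponentially in $s\log(p/s)/n$, with unmatched constants in the exponent. Theorem 2 identifies the exponent for nonparametric classes. Error terms that survive at low noise, such as $s\delta_k^2$, are familiar for convex subgaussian classes [7].

## 4 Proofs

The upper and lower bounds rest on the same anti-concentration estimate. Section 4.1 proves it and derives an upper bound. Section 4.2 develops the lower-bound tools. Sections 4.3 and 4.4 apply them to the two theorems.

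### 4.1 Bounding the risk of a covering estimator

**Lemma 1.** *Let $g(X)=\sum_jg_j(X_j)$, where the $g_j$ are centered and $|g_j|\le2$. Let $w\sim N(0,\sigma^2)$ be independent of $X$.*

*(a) The density of $g(X)+w$ is at most $A(\sigma^2+\|g\|^2)^{-1/2}$, where $A$ depends only on $\sigma_0$.*

*(b) For $|\lambda|\le1$, $\ \mathbb Ee^{\lambda(g(X)+w)}\le\exp\{2\lambda^2(\sigma^2+\|g\|^2)\}$.*

*Proof.* The density is at most $1/\sigma$, so for (a) we may assume $\|g\|>0$. By the Berry–Esseen theorem for independent summands [13], the Kolmogorov distance between $g(X)$ and $N(0,\|g\|^2)$ is at most $\sum_j\mathbb E|g_j|^3/\|g\|^3\le2/\|g\|$. Hence $g(X)$ falls in any interval of length $\sigma$ with probability at most $(\sigma+4)/\|g\|$. Partition the line into such intervals, starting from $x$. With $\phi$ the standard normal density, the density at $x$ is
$$\frac1\sigma\,\mathbb E\,\phi\Big(\frac{x-g(X)}\sigma\Big)\le\frac{\sigma+4}{\sigma\|g\|}\cdot2\sum_{t\ge0}\phi(t)\le\frac{2(1+4/\sigma_0)}{\|g\|}.$$
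The two bounds together prove (a). Part (b) follows from independence and the inequality $e^x\le1+x+2x^2$ for $|x|\le2$. ∎

**Lemma 2.** *For $\delta>0$, put $V(\delta):=(\sigma^2+s\delta^2)\exp\{2(L+H(\delta))/k\}$. There is an estimator $\widetilde f$ with values in $\mathcal F_0(s)$ such that, for every $f^*\in\mathcal F_0(s)$,*
$$\Pr\big(\|\widetilde f-f^*\|^2>CV(\delta)\big)\le2e^{-n}.$$
*Moreover, $\mathfrak M_n\le CV(\delta)$.*

*Proof.* Let $\mathcal N$ consist of the sums, over $s$ distinct coordinates, of members of a minimal $\delta$-cover of $\mathbb B$. Then $\log|\mathcal N|\le s(L+H(\delta))$, and some $f_0\in\mathcal N$ has $\|f_0-f^*\|^2\le s\delta^2$. Let $\widetilde f$ minimize
$$\Lambda(f):=\sum_i|y^{(i)}-f(X^{(i)})|$$
over $\mathcal N$. Put $\tau=(\sigma^2+s\delta^2)^{1/2}/\sigma_0\ge1$.

Lemma 1(b) gives $\mathbb Ee^{|y-f_0(X)|/\tau}\le2e^2\le e^3$. Hence $\Pr(\Lambda(f_0)>4n\tau)\le e^{-n}$.

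If $\|f-f^*\|>r$, Lemma 1(a) gives $\mathbb Ee^{-|y-f(X)|/\tau}\le2A\tau/r$. Hence
$$\Pr(\Lambda(f)\le4n\tau)\le(2e^4A\tau/r)^n .$$
Take $r=2e^5A\tau\,e^{(L+H(\delta))/k}$. A union bound over $\mathcal N$ proves the first claim.

The loss never exceeds $4s$, so the exceptional event contributes at most $8se^{-n}$ to the risk. Since $n+2s/n\ge2\sqrt{2s}\ge\log s$, this is at most $8e^{2/k}\le CV(\delta)$. ∎

### 4.2 Bounding the Bayes risk by an energy

Let $\Pi$ be a finitely supported prior on $\mathcal F_0(s)$. Draw $f\sim\Pi$, generate the data from $f$, and draw $f'$ from the posterior, independently of $f$ given the data. The Bayes risk is the expected posterior variance, so
$$\mathfrak M_n\ge\tfrac12\,\mathbb E\|f-f'\|^2. \tag{5}$$
The next lemma compares this pair with two independent draws from the prior.

**Lemma 3.** *Suppose that $\|f\|\le r$ on the support of $\Pi$, and put*
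$$W(f,f'):=\frac{\sigma^2+r^2}{\sigma^2+\|f-f'\|^2},\qquad A_1:=2\pi eA^2.$$
*For every set $\mathcal A$ of pairs and every $\theta\ge1$,*
$$\Pr\big((f,f')\in\mathcal A\big)\le\frac1\theta+\Big\{(A_1\theta)^{n/2}\,\mathbb E_{\Pi\otimes\Pi}\big[\mathbf 1_{\mathcal A}W^{n/2}\big]\Big\}^{1/2}.$$

*Proof.* Let $\mathcal D=\{y\in\mathbb R^n:|y|^2\le\theta n(\sigma^2+r^2)\}$. By Markov's inequality, the response vector lies outside $\mathcal D$ with probability at most $1/\theta$. Also $\operatorname{vol}(\mathcal D)\le\{2\pi e\theta(\sigma^2+r^2)\}^{n/2}$.

Given the design, let $p_f(y)$ be the density of the responses under $f$, and set
$$\bar p=\int p_f\,d\Pi(f),\qquad G=\iint_{\mathcal A}p_f\,p_{f'}\,d\Pi(f)\,d\Pi(f').$$
Since $G\le\bar p^{\,2}$, we have $G/\bar p\le\sqrt G$. By the Cauchy–Schwarz inequality,
$$\Pr\big((f,f')\in\mathcal A,\ y\in\mathcal D\big)=\mathbb E_X\int_{\mathcal D}\frac G{\bar p}\le\Big\{\operatorname{vol}(\mathcal D)\ \mathbb E_X\int G\Big\}^{1/2}.$$
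For fixed $f$ and $f'$, the quantity $\mathbb E_X\int p_fp_{f'}$ is the $n$th power of the density at zero of $(f-f')(X)+w+w'$, where $w'$ is an independent copy of $w$. Convolution does not increase the maximum of a density. Lemma 1(a) therefore bounds this quantity by $A^n(\sigma^2+\|f-f'\|^2)^{-n/2}$, which completes the proof. ∎

The bound factorizes over components. If $\|f-f'\|^2=\sum_{b=1}^sD_b^2$ and $\kappa>0$, the inequality of arithmetic and geometric means gives
$$W^{s\kappa/2}\le\prod_{b=1}^s\Big(\frac{u^2+r^2/s}{u^2+D_b^2}\Big)^{\kappa/2}. \tag{6}$$
Accordingly, define the *energy* of a distribution $\nu$ on univariate functions by
$$I_\kappa(\nu):=\iint\big(u^2+\|h-h'\|^2\big)^{-\kappa/2}\,d\nu(h)\,d\nu(h').$$
When the energy is small compared with $p/s$, the support cannot be found.

**Lemma 4.** *For each $\alpha\in(0,1/4]$ there is $K=K(\alpha,\sigma_0)\ge2$ with the following property. Suppose that $a\ge u$, that $\nu$ is finitely supported on $\{h\in\mathbb B:a\le\|h\|\le2a\}$, and that*
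$$\log\big(a^kI_k(\nu)\big)\le L-K(k+1).$$
*Then $\mathfrak M_n\ge(1-3\alpha)sa^2$.*

*Proof.* Form $s$ disjoint blocks of $q=\lfloor p/s\rfloor\ge e^{L-2}$ coordinates. In each block $b$, independently draw a uniform coordinate $J_b$ and a function $h_b\sim\nu$. Let $\Pi$ be the law of $\sum_bh_b(X_{J_b})$, and take $r^2=4sa^2$. Let $\mathcal A$ be the set of pairs with $J_b=J_b'$ in at least $\alpha s$ blocks.

Apply (6) with $\kappa=k$, noting that $u^2+r^2/s\le5a^2$. If $J_b\ne J'_b$, then $D_b^2\ge2a^2$, and the factor for block $b$ is at most $5^{k/2}$. If $J_b=J_b'$, then $D_b=\|h_b-h_b'\|$. The expectation of the factor on this second event is at most $5^{k/2}z$, where
$$z:=a^kI_k(\nu)/q\le e^{-(K-2)(k+1)}\le1.$$
The blocks are independent under $\Pi\otimes\Pi$. Summing over the possible sets of matching blocks gives
$$\mathbb E_{\Pi\otimes\Pi}\big[\mathbf 1_{\mathcal A}W^{n/2}\big]\le5^{n/2}\,2^sz^{\alpha s}\le5^{n/2}\,2^se^{-\alpha(K-2)(n+s)}.$$
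For $K$ large enough, Lemma 3 with $\theta=1/\alpha$ yields $\Pr(\mathcal A)\le2\alpha$. Outside $\mathcal A$ we have $\|f-f'\|^2\ge2(1-\alpha)sa^2$. The claim follows from (5). ∎

To obtain small energy, we add independent draws from packings at different scales. Convexity will keep the sum inside $\mathbb B$.

**Lemma 5.** *Let $r_1,\dots,r_{T+1}>0$, with $r_{T+1}\le u$. Let $\xi_1,\dots,\xi_T$ be independent, with $\xi_t$ uniform on a finite $2r_t$-separated set $Q_t$. For any fixed $g$, the law $\nu$ of $g+\sum_t\xi_t$ satisfies*
$$I_\kappa(\nu)\le\sum_{t=0}^T\frac{r_{t+1}^{-\kappa}}{|Q_t|},\qquad\text{where }|Q_0|:=1.$$

*Proof.* Let $h,h'$ be independent draws from $\nu$. Given $h'$ and the other summands of $h$, at most one value of $\xi_t$ gives $\|h-h'\|\le r_t$. This event therefore has probability at most $1/|Q_t|$. Set $r_0=\infty$, and let $t\le T$ be the largest index for which the event occurs. Then $u^2+\|h-h'\|^2\ge r_{t+1}^2$. Summing over the values of $t$ proves the bound. ∎

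### 4.3 Locating the threshold

**Proof of Theorem 1.** Here $L\to\infty$ and $u\to0$. Every fixed $\delta\in(0,1)$ is eventually admissible in the definition of $k^*$, so $\limsup k^*/L\le1/\log(1/\delta)$. Together with $H(\delta)\ge\log(\rho/\delta)$, this shows that eventually
$$1\le k^*=o(L). \tag{7}$$

*Above the threshold.* Choose $\delta\in[u,1)$ with $L+H(\delta)\le(1+\eta/2)k^*\log(1/\delta)$. By (7), $\delta\to0$. If $k\ge(1+\eta)k^*$, Lemma 2 gives
$$\mathfrak M_n\le Cs\,\delta^2\,\delta^{-(2+\eta)/(1+\eta)}=Cs\,\delta^{\eta/(1+\eta)}=o(s).$$

*Below the threshold.* Fix $\alpha\in(0,1/6]$ and put $T=\lfloor\log(1/u)\rfloor$. For $1\le t\le T$, take a maximal $e^{-t}$-separated subset of $\mathbb B$, and multiply it by $\alpha/(2t^2)$ to obtain $Q_t$. Lemma 5 applies with $r_t=\alpha e^{-t}/(4t^2)$.

Choose $g\in(1-\alpha)\mathbb B$ with $\|g\|=(1-2\alpha)\rho$. Since $\sum_t\alpha/(2t^2)\le\alpha$, the function $g+\sum_t\xi_t$ lies in $\mathbb B$. Its norm is between $a:=(1-3\alpha)\rho$ and $\rho\le2a$. Eventually $a\ge u$.

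For $0\le t\le T$, the definition of $k^*$ gives
$$\log|Q_t|\ge(k^*t-L)_+\ge(1-\eta/4)(k^*t-L).$$
Also $\log(1/r_{t+1})\le(1+\eta/2)t+C'$, where $C'$ depends only on $\alpha$ and $\eta$. Thus, if $k\le(1-\eta)k^*$,
$$k\log(1/r_{t+1})\le(1-\eta/2)k^*t+C'k^*.$$
Lemma 5 and (7) now yield
$$I_k(\nu)\le e^{(1-\eta/4)L+C'k^*}\sum_{t\ge0}e^{-\eta k^*t/4}\le e^{(1-\eta/4)L+o(L)}.$$
Since $a\le1$ and $k+1=o(L)$, the hypothesis of Lemma 4 eventually holds. Hence $\mathfrak M_n\ge(1-3\alpha)^3s\rho^2$, and we let $\alpha\to0$. ∎

**Proof of Corollary 1.** (a) At $\delta=\max\{u,(L/\log L)^{-m}\}$ we have $H(\delta)=o(L)$, which gives the upper bound on $k^*$. For the lower bound, fix $\varepsilon>0$. If $\delta<L^{-m(1+\varepsilon)}$ and $L$ is large, then $H(\delta)/\log(1/\delta)\ge L$, so by (7) such $\delta$ can be ignored. Every other admissible $\delta$ gives a ratio of at least $L/\min\{m(1+\varepsilon)\log L,\ \log(1/u)\}$.

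(b) The ball is an ellipsoid with semi-axes $\sqrt{\mu_l}\le1$. Put $b_l=\frac12\log(1/\mu_l)$, $U=\log(1/u)$ and $\Gamma(v)=\sum_l(v-b_l)_+$. Then
$$\Gamma(v)\le H(e^{-v})\le\Gamma(v+2). \tag{8}$$
For the first inequality, project onto the axes longer than $\delta=e^{-v}$ and compare volumes. For the second, take the section spanned by the axes longer than $\delta/2$. A maximal $\delta/2$-separated subset of this section is a $\delta$-cover of $\mathbb B$. By comparison of volumes, its size is at most the product of $6\sqrt{\mu_l}/\delta$ over those axes.

For $0<v\le U$,
$$\kappa v-\Gamma(v)\le\int_0^\kappa\min\{v,b_{\lceil x\rceil}\}\,dx\le L,$$
with equality throughout at $v_0=\min\{U,b_{\lceil\kappa\rceil}\}$. By (8), $k^*\ge\kappa$. Hence $v_0\ge L/\kappa\to\infty$ by (7). Taking $\delta=e^{-(v_0-2)}$ in the definition of $k^*$ gives
$$k^*\le\frac{L+\Gamma(v_0)}{v_0-2}=\frac{\kappa v_0}{v_0-2}\sim\kappa. \qquad∎$$

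### 4.4 Determining the rate at every sample size

Assumption 2 is now in force. We first construct local packings.

**Lemma 6.** *For $\delta\in(0,1]$ and each integer $t\ge1$, there is a $(\beta^t\delta/2)$-separated set $P_t(\delta)\subset\mathbb B$ whose members have norm at most $\delta/2$, and*
$$\log|P_t(\delta)|\ge(2^t-1)\{1+H(\delta)\}.$$

*Proof.* Take a maximal $\beta^t\delta$-separated subset of $\mathbb B$. Some ball of a minimal $\delta$-cover, with center $h_0$ say, contains at least $\exp\{H(\beta^t\delta)-H(\delta)\}$ of its points. Map these points by $h\mapsto(h-h_0)/2$, and apply (3). ∎

The next lemma is essentially the bound of [9]. We include a proof in the form needed here.

**Lemma 7.** $\ \mathfrak M_n\ge cs\max\big\{\epsilon_n^2,\ \min(1,\sigma^2L/n)\big\}$.

*Proof.* Use the blocks from Lemma 4. In each block, independently draw a function uniformly from a family of $M\ge2$ candidates. By orthogonality, the Bayes risk is at least $s$ times the Bayes risk for one block with the other blocks revealed.

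Suppose that the candidates have mutual distances at least $d$, and that their pairwise Kullback–Leibler divergences $n\|f-f'\|^2/(2\sigma^2)$ are at most $\frac18\log M$. Then every test among them has average error probability at least $1/5$. This follows from Fano's inequality if $M\ge3$, and from Pinsker's inequality if $M=2$. Hence $\mathfrak M_n\ge sd^2/20$.

First take the $2q$ candidates $\pm g(X_j)$, with $j$ in the block and
$$\|g\|^2=\min\{\rho^2/4,\ \sigma^2\log(2q)/(16n)\}.$$
Since $\log(2q)\ge L/3$, this gives the second term. Next take $P_3(\epsilon_n/2)$ on a fixed coordinate. The divergence condition holds because $H(\epsilon_n/2)>n\epsilon_n^2/(4\sigma^2)$. This gives the first term. ∎

**Proof of Theorem 2.** Put
$$V:=(\sigma^2+s\delta_k^2)e^{2L/k},\qquad\Phi:=\min\{s,\ s\epsilon_n^2+V-\sigma^2\}.$$
We must show that $\mathfrak M_n\asymp\Phi$.

If $k\le1$, then $V-\sigma^2\ge s\delta_1^2$, so $\Phi\asymp s$ and the upper bound is trivial. The lower bound for $k<1$ follows from the case $k=1$, because $\mathfrak M_n$ is nonincreasing in $n$. We may therefore assume $k\ge1$, and for the upper bound also $n\ge2$.

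*Step 1: a prior at scale $\delta_k$.* Apply Lemma 5 with
$$Q_t=2^{-t-1}P_t(\delta_k/2),\qquad r_t=(\beta/2)^t\delta_k/16,$$
and with $T$ so large that $r_{T+1}\le u$. The sum $\xi=\sum_t\xi_t$ lies in $\frac12\mathbb B$ and has norm at most $\delta_k/8$. Since $H(\delta_k/2)>k$, we have $\log|Q_t|\ge(2^t-1)k$. For $0<\kappa\le2k$, the law $\nu$ of any translate of $\xi$ therefore satisfies
$$I_\kappa(\nu)\le\delta_k^{-\kappa}\sum_{t\ge0}\Big[256\,(2/\beta)^{2t+2}e^{-(2^t-1)}\Big]^k\le C_1^k\,\delta_k^{-\kappa}.$$
Here $C_1\ge1$ is the sum of the bracketed terms, and we used $k\ge1$. Trivially $I_\kappa(\nu)\le u^{-\kappa}$. With $d:=\max\{u,\delta_k\}$, we obtain
$$I_\kappa(\nu)\le C_1^kd^{-\kappa},\qquad V\asymp sd^2e^{2L/k}. \tag{9}$$

*Step 2: the case $V\ge K_0\sigma^2$.* Let $K$ be the constant of Lemma 4 for $\alpha=1/4$, and define
$$K_1=2K+\log C_1,\qquad M_0=\max\{1,\ 2^{13}A_1C_1^2\},\qquad K_0=(1+M_0)e^{2K_1}.$$
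In this case $V-\sigma^2\ge V/2$. Lemma 2 with $\delta=2\delta_k$ gives $\mathfrak M_n\le\min\{s,CV\}\le C\Phi$. In view of Lemma 7, it remains to show that $\mathfrak M_n\ge c\min\{s,V\}$.

Suppose first that $L\ge K_1k$. If $u>\rho/4$, then $\sigma^2L/n=u^2L/k\ge c$, and Lemma 7 gives $\mathfrak M_n\ge cs$. If $u\le\rho/4$, put
$$a=\min\{\rho/4,\ d\,e^{L/k-K_1}\}.$$
Then $a\ge u$ and $a\ge\delta_k/4$. Choose $g\in\frac12\mathbb B$ of norm $3a/2$. The function $g+\xi$ lies in $\mathbb B$ and has norm in $[a,2a]$. By (9),
$$\log\big(a^kI_k(\nu)\big)\le L-2Kk\le L-K(k+1).$$
Lemma 4 gives $\mathfrak M_n\ge sa^2/4\ge c\min\{s,V\}$.

Suppose next that $L<K_1k$. The choice of $K_0$ forces $s\delta_k^2\ge M_0\sigma^2$, so $V\asymp s\delta_k^2$. Let $\Pi$ place independent copies of $\xi$ on the first $s$ coordinates. Take $r^2=s\delta_k^2$ and
$$\mathcal A=\{\|f-f'\|^2\le s\delta_k^2/M_0\}.$$
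On $\mathcal A$ we have $W\ge M_0/2$. By (6) with $\kappa=2k$, and by (9),
$$\mathbb E_{\Pi\otimes\Pi}\big[\mathbf 1_{\mathcal A}W^{n/2}\big]\le\Big(\frac2{M_0}\Big)^{n/2}\mathbb E_{\Pi\otimes\Pi}W^n\le\Big(\frac2{M_0}\Big)^{n/2}(2C_1)^n.$$
Lemma 3 with $\theta=4$ gives
$$\Pr(\mathcal A)\le\tfrac14+(32A_1C_1^2/M_0)^{n/4}\le\tfrac12.$$
By (5), $\mathfrak M_n\ge s\delta_k^2/(4M_0)\ge cV$.

*Step 3: the case $V<K_0\sigma^2$.* Now $L\le Ck$ and $s\delta_k^2\le K_0\sigma^2$. At $\delta=\delta_k/(2\sqrt{K_0})$ we have $H(\delta)>k\ge n\delta^2/\sigma^2$, so $\delta_k\le2\sqrt{K_0}\,\epsilon_n$. Since
$$V-\sigma^2=\sigma^2(e^{2L/k}-1)+s\delta_k^2e^{2L/k},$$
it follows that
$$\Phi\asymp\min\{s,\ s\epsilon_n^2+\sigma^2sL/n\}.$$
Lemma 7 supplies the lower bound.

For the upper bound, we refit each coordinate after subtracting a preliminary estimate of the others, in the spirit of [2]. The refit is analyzed by the minimum complexity argument of [1].

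Apply Lemma 2, with $\delta=2\delta_k$, to the first $\lceil n/2\rceil$ observations. With probability at least $1-2e^{-n/2}$, the resulting estimator $\widetilde f=\sum_l\widetilde h_l$ satisfies $\|\widetilde f-f^*\|^2\le C\sigma^2$. Condition on such a value of $\widetilde f$, and let $n'=\lfloor n/2\rfloor$.

Fix $j\le p$, setting $h_j^*=0$ if $j\notin S$. On the remaining $n'$ observations, form
$$z_i=y^{(i)}-\sum_{l\ne j}\widetilde h_l(X_l^{(i)})=h_j^*(X_j^{(i)})+\zeta_i .$$
The variable $\zeta_i$ is centered and independent of $X_j^{(i)}$. By Lemma 1(b), $\mathbb Ee^{t\zeta_i}\le e^{vt^2}$ for $|t|\le1$, with $v=C\sigma^2$. Put $\lambda=\min\{1/4,1/(8v)\}\ge c/\sigma^2$, and define
$$R(h)=\lambda\sum_i\big\{(z_i-h(X_j^{(i)}))^2-\zeta_i^2\big\}.$$
For $h\in\mathbb B$, write $\Delta=h-h_j^*$, so that $|\Delta|\le2$. Then $\mathbb ER(h)=\lambda n'\|\Delta\|^2$, and
$$\mathbb Ee^{-R(h)}\le\big(\mathbb Ee^{-\lambda\Delta^2+4v\lambda^2\Delta^2}\big)^{n'}\le\big(\mathbb Ee^{-\lambda\Delta^2/2}\big)^{n'}\le e^{-\lambda n'\|\Delta\|^2/4}. \tag{10}$$

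Let $\mathcal G$ be a minimal $2\epsilon_n$-cover of $\mathbb B$, together with the zero function. Set $\operatorname{pen}(0)=0$, and $\operatorname{pen}(h)=L+H(2\epsilon_n)$ for $h\ne0$. Let $\widehat h_j$ minimize $R+\operatorname{pen}$ over $\mathcal G$; the unobserved terms $\zeta_i^2$ do not affect the minimizer. By (10),
$$\mathbb E\sum_{h\in\mathcal G}\exp\Big\{\frac{\lambda n'}4\|h-h_j^*\|^2-R(h)-\operatorname{pen}(h)\Big\}\le1+e^{-L}.$$
Keep only the term $h=\widehat h_j$ and apply Jensen's inequality. This gives
$$\frac{\lambda n'}4\,\mathbb E\|\widehat h_j-h_j^*\|^2\le\min_{h\in\mathcal G}\big\{\lambda n'\|h-h_j^*\|^2+\operatorname{pen}(h)\big\}+e^{-L}.$$
The minimum is zero for $j\notin S$. For $j\in S$ it is at most $4\lambda n'\epsilon_n^2+L+4n\epsilon_n^2/\sigma^2$. Since $pe^{-L}\le s$, summing over $j$ bounds the conditional risk of $\sum_j\widehat h_j$ by $C(s\epsilon_n^2+\sigma^2sL/n)$.

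Finally, project this estimator onto the $L^2$ ball of radius $\sqrt s$. The projection does not increase the loss, and caps it at $4s$. Failure of the first stage then contributes at most $8se^{-n/2}\le C\sigma^2sL/n$. ∎

## 5 Discussion

Selection and estimation contribute separately to the minimax risk once the error is below the noise level. At smaller sample sizes they interact, because whatever has not been learned about the components obscures the support. The sample size at which learning begins is therefore a joint function of $\log(p/s)$ and the whole entropy profile of the class, given by Theorem 1.

Three questions remain open. First, the estimator of Lemma 2 searches over all supports, and we do not know whether any polynomial-time method succeeds with $o(s\log(p/s))$ observations. Second, we kept $\sigma$ bounded away from zero, since the Berry–Esseen theorem gives no control below the size of a single component. The last three thresholds in Section 3.1 do not involve $\sigma$, which suggests that they persist without noise under some regularity of the design. Third, independence of the coordinates is used both in Lemma 1 and in the factorization (6), and the threshold for dependent covariates is unknown to us.
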